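# The forecasts of weighted optimal logic programs for large, sparsely observed dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithm GULA of Ribeiro, Folschette, Magnin and Inoue learns all minimal rules consistent with the observed transitions of a system. To forecast from an unseen state, it compares the best supported rule that allows an atom with the best supported rule that forbids it. We ask what this forecast estimates. We answer for $n\to\infty$ variables with a fixed domain size $d$, when about $m$ states are sampled uniformly, $(\ln n)^3\ll m\ll d^n$, and the law of the labels is asymptotically determined by boundedly many variables. The decision then follows a *midrange law*: it is governed by the mean of the largest and smallest densities of positive labels over the rule bodies that match the state.

We apply this law to Boolean networks of bounded degree, at states with unboundedly many unstable variables, when each transition from a sampled state is recorded with a fixed probability $\rho$. Under the synchronous and general semantics, the forecast converges to the truth for every $\rho>0$. Under the asynchronous semantics, predicting an enabled update has a sharp threshold, which is $2^{r-1}/(2^{r-1}+1)$ for a conjunction of $r$ regulators. Another formula based on the same weights removes this threshold. Finally, for polynomial sample sizes, we show that constant symmetric label noise raises the number of observations needed for a rule with $r$ conditions from exponential to doubly exponential in $r$.

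**Keywords** inductive logic programming · dynamic systems · dynamic semantics · weighted rules · sharp thresholds

## 1 Introduction

A system with many components has far more states than can be observed. A model learned from its transitions is therefore used mostly on unseen states. When the system is non-deterministic, even an observed state may have successors that were never recorded. It is important to know what the model predicts under these conditions.

Learning from interpretation transition (LFIT) [12] represents such models as logic programs. Ribeiro, Folschette, Magnin and Inoue [14] give an algorithm, **GULA**, which computes the optimal program of a set of transitions. They prove that, given all transitions, this program reproduces the system under the synchronous, asynchronous and general semantics alike. For partial data, they propose a forecast based on rule weights [14, Section 6.2]. On small benchmarks it tolerates missing transitions, and they report similar behavior under the three semantics.

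To our knowledge, it has not been asked which quantity this forecast estimates, or whether it is as independent of the semantics as the learning algorithm. The difficulty is that an optimal rule admits no exception. One missing transition can delete a true rule, and the forecast is then decided by long rules that are consistent only by chance.

In this paper, we determine the weight of these rules in large, sparsely and uniformly sampled systems whose labels are governed by boundedly many variables. Every body that matches a state $x$ has a density of positive labels. Let $\theta_{\max}$ and $\theta_{\min}$ be the extreme densities. We prove that the decision at $x$ is given, with probability tending to one, by the sign of

$$\theta_{\max}+\theta_{\min}-1,$$

whenever this number is not zero. The probability of a positive label at $x$ matters only through these two extremes.

The law separates the semantics. Take a large network of bounded degree, a state with many unstable variables, and a gene whose activation requires five regulators, all present. Suppose that 90% of the transitions from each sampled state are recorded. The activation is predicted under the synchronous and general semantics, but it is declared impossible under the asynchronous semantics.

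Section 2 defines the forecast and the model of observations. Section 3 states the law. Section 4 applies it to the three semantics and gives a corrected forecast. Section 5 treats long rules under label noise. Related work is reviewed in Section 6, and Section 7 concludes. The proofs are in the appendices.

## 2 Weighted Programs and Random Observations

Section 2.1 recalls the notions we need from [14]. Section 2.2 introduces the probabilistic model.

### 2.1 Optimal Programs and Forecasts

Let $\mathcal F$ be a set of $n$ feature variables, each with a domain of size $d\ge2$. A *state* is a set of atoms giving one value to each feature, and $s_v$ is the value of $v$ in $s$. A *body* is a subset of a state, and $\operatorname{var}(B)$ is the set of variables of the body $B$. We say that $B$ *matches* $s$ if $B\subseteq s$.

Let $T$ be a set of transitions. A state is *observed* if it is the initial state of a transition of $T$. Fix a target atom $v^c$. An observed state is *positive* if one of its successors in $T$ contains $v^c$, and *negative* otherwise.

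We call a body *pure* if it matches no negative state. The rules with head $v^c$ in the optimal program $P_{\mathcal O}(T)$ are those whose body is an inclusion-minimal pure body. Exchanging positive and negative states gives the optimal *impossibility rules*. The *weight* of a body, or of a rule of either kind, is the number of observed states that it matches.

**Definition 1 (Forecast [14])** Let $x$ be a state. Let $w$ be the largest weight of a rule of $P_{\mathcal O}(T)$ with head $v^c$ that matches $x$, or $0$ if there is none. Define $\bar w$ in the same way from the impossibility rules. The *forecast* of $v^c$ at $x$ is

$$F=\frac12+\frac{w-\bar w}{2(w+\bar w)}=\frac{w}{w+\bar w},$$

with $F=1/2$ if both weights are zero.

Every pure body contains a minimal one, whose weight is at least as large. Hence **$w$ is the largest weight of a pure body contained in $x$**. We use this description throughout. Each statement about $w$ also holds for $\bar w$ with the labels exchanged.

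### 2.2 Random Observations

Definition 2 covers both missing transitions and erroneous labels.

**Definition 2 (Random observations)** Let $0<\alpha\le 1$, and let $p,q\ge0$ be functions on states with $p+q\le1$. Independently of the other states, a state $s$ is positive with probability $\alpha p(s)$, negative with probability $\alpha q(s)$, and otherwise unobserved. We put $m=\alpha d^n$. For a body $B$, we write $p(B)$ and $q(B)$ for the averages of $p$ and $q$ over the states that $B$ matches.

In all results, $d$ is fixed, $n\to\infty$, and

$$\alpha\to0,\qquad m/(\ln n)^3\to\infty. \tag{R}$$

The state $x$ may depend on $n$, but not on the observations. We write *w.h.p.* for "with probability tending to one".

Definition 3 says that, seen from $x$, the labels are governed by boundedly many variables. Its error terms are needed for the asynchronous semantics, where the successors of a state depend on the whole network.

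**Definition 3 (Local law)** Fix a finite set $J$ of features, the values of $x$ on $J$, and a function $\theta(s)\in[0,1]$ of the values of $s$ on $J$. For $S\subseteq J$, let $\theta_S$ be the average of $\theta$ over the states that agree with $x$ on $S$. The observations have *local law* $\theta$ at $x$ if, uniformly over $B\subseteq x$,

$$p(B)=\theta_{\operatorname{var}(B)\cap J}+o(1),\qquad q(B)=1-\theta_{\operatorname{var}(B)\cap J}+o(1).$$

We put $\theta_{\max}=\max_S\theta_S$ and $\theta_{\min}=\min_S\theta_S$.

*Example 1* Let $d=2$ and $J=\{a,b\}$. Let $\theta(s)=0.6$ when $s$ agrees with $x$ on $J$, and $\theta(s)=0$ otherwise. The four averages are $0.6$, $0.3$, $0.3$ and $0.15$.

## 3 The Limit of the Forecast

We first identify the weight that a rule can reach by chance, and then deduce the behavior of $F$.

### 3.1 Critical Weight

A body with $k$ atoms matches at most $\lambda_k=md^{-k}$ observed states on average. There are $\binom nk$ such bodies contained in $x$. Definition 4 locates the length at which they are numerous enough for one of them to be pure by chance.

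**Definition 4 (Critical length and weight)** Let $k_0$ be the least $k\ge1$ with $\lambda_k\le\ln\binom nk$, and let $L=\ln\binom n{k_0}$. Put

$$\varphi(u)=u-1-\ln u,\qquad \delta(t)=\min_{k\in\mathbb Z}\varphi(\lambda_k/t).$$

For $0<\tau<1$ and $\ell>0$, put

$$\Phi_\tau(t)=t\big(\ln(1/\tau)+\delta(t)\big),\qquad W(\tau,\ell)=\max\{t>0\mid\Phi_\tau(t)\le\ell\}.$$

Informally, a body of density $\tau$ that matches $t$ observed states is pure with probability $\tau^t$, and there are about $e^L$ bodies to try. The term $\delta$ appears because the proportion of states matched by a body must be a power of $1/d$. Proposition 1 bounds this term by

$$c_d=\varphi\Big(\frac{\ln d}{d-1}\Big),\qquad c_2=0.0596\ldots$$

**Proposition 1 (Properties of the critical weight)** *Let $0<\tau,\tau'<1$, let $\ell,\ell'>0$, and put $A=\ln(1/\tau)$.*

1. *The function $\delta$ is continuous, $0\le\delta\le c_d$, and its minimum is attained at some $k$ with $1/d\le\lambda_k/t\le d$.*
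2. *$\ell/\min(A+c_d,\,dA)\le W(\tau,\ell)\le\ell/A$.*
3. *$\Phi_\tau(t)\ge\ell$ for all $t\ge W(\tau,\ell)$.*
4. *If $\ell-W(\tau,\ell)\ln(\tau'/\tau)<\ell'$, then $W(\tau,\ell)<W(\tau',\ell')$.*

### 3.2 The Midrange Law

Theorem 1 shows that the largest weight is the critical weight of the most favorable density.

**Theorem 1 (Weight of the best rule)** *Assume (R) and a local law at $x$. Fix $0<\tau<1$.*

1. *If $\tau<\theta_{\max}$, then $w\ge W(\tau,L)$ w.h.p.*
2. *If $\tau>\theta_{\max}$, then w.h.p. $w<W(\tau,L)$ and every pure body contained in $x$ has at least $k_0-O(1)$ atoms.*

*The same holds for $\bar w$ and the impossibility rules, with $1-\theta_{\min}$ in place of $\theta_{\max}$.*

We will see that $k_0\ge\frac12\log_d m$. Thus, when $\theta_{\max}<1$, almost all conditions of the rule that supports the prediction concern variables outside $J$. The comparison between the two weights is nevertheless predictable, as Theorem 2 states.

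**Theorem 2 (Midrange law)** *Assume (R) and a local law at $x$.*

1. *If $\theta_{\max}+\theta_{\min}>1$, then $F>1/2$ w.h.p. If $\theta_{\max}+\theta_{\min}<1$, then $F<1/2$ w.h.p.*
2. *Suppose that $\theta_{\min}>0$ and $\theta_{\max}<1$. Put $A=-\ln\theta_{\max}$ and $\bar A=-\ln(1-\theta_{\min})$. For every $\varepsilon>0$, w.h.p.*
$$\frac{\bar A}{A+\bar A+c_d}-\varepsilon\ \le\ F\ \le\ \frac{\bar A+c_d}{A+\bar A+c_d}+\varepsilon .$$
3. *If $\theta(x)\in\{0,1\}$, then $F\to\theta(x)$ in probability.*

*Example 2* In Example 1, $\theta_{\max}+\theta_{\min}=0.75$. The atom is declared impossible, although 60% of the observed states that agree with $x$ on $J$ are positive. The forecast is not a calibrated probability even when the labels are independent of the state: for $d=2$ and $\theta\equiv0.9$, it lies between $0.93$ and $0.96$ w.h.p.

## 4 Forecasting From Incomplete Transitions

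We now let the errors in the labels come from missing transitions. Definition 5 is a version, with independent choices, of the second experiment of [14, Section 6.2].

**Definition 5 (Incomplete sample)** Consider a system in which every state has a successor. An *$(\alpha,\rho)$-sample* selects each state with probability $\alpha$, and records each transition from a selected state with probability $\rho$, all independently. We put $\operatorname{actual}(s)=1$ if some successor of $s$ in the full system contains $v^c$, and $\operatorname{actual}(s)=0$ otherwise.

### 4.1 Synchronous, Asynchronous and General Semantics

A Boolean network has a local function $f_u$ for each variable $u$. The variable $u$ is *unstable* in $s$ if $f_u(s)\ne s_u$, and $U(s)$ is the set of unstable variables. A transition flips all of $U(s)$ under the *synchronous* semantics, and any subset of $U(s)$ under the *general* semantics. Under the *asynchronous* semantics it flips exactly one member of $U(s)$, and it is a self-loop if $U(s)=\emptyset$.

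A sequence of networks has *bounded degree* if each local function reads boundedly many variables and each variable is read by boundedly many local functions. Definition 6 measures how well an instability survives when some regulators are left free.

**Definition 6 (Robustness)** Let $J$ consist of $v$ and the inputs of $f_v$. For $S\subseteq J\setminus\{v\}$, let $\mu_S$ be the proportion of states in which $v$ is unstable, among those that agree with $x$ on $S\cup\{v\}$. The *robustness* of $v$ at $x$ is $\mu=\min_S\mu_S$.

**Theorem 3 (Dependence on the semantics)** *Consider Boolean networks of bounded degree and states $x$ with $|U(x)|\to\infty$. Fix the atom $v^c$, the function $f_v$, and the values of $x$ on $J$. Take an $(\alpha,\rho)$-sample satisfying (R), with $0<\rho<1$ fixed.*

1. *Under the synchronous and general semantics, $F\to\operatorname{actual}(x)$ in probability.*
2. *Under the asynchronous semantics, the same holds unless $x_v\ne c=f_v(x)$.*
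3. *In that remaining case, $\operatorname{actual}(x)=1$, and Theorem 2 applies with*
$$\theta_{\max}=\frac{1+\rho}2,\qquad\theta_{\min}=\rho\mu .$$
*Hence w.h.p. $F$ is bounded away from $0$ and $1$, and*
$$F>\frac12\ \text{ if }\ \rho>\frac1{1+2\mu},\qquad F<\frac12\ \text{ if }\ \rho<\frac1{1+2\mu}.$$

For $\rho<1/3$, each enabled asynchronous update is therefore rejected w.h.p., whatever its local function. A method that followed the majority label would have threshold $1/2$. The threshold of $F$ depends on the local function and can be arbitrarily close to $1$.

*Example 3* Let $f_v$ be a conjunction of $r$ literals on other variables, all true in $x$, and let $x_v=0$. Then $\mu=2^{-r}$, and the threshold for $v^1$ is $2^{r-1}/(2^{r-1}+1)$. It is $16/17$ for $r=5$. The feed-forward loop of [14, Example 2] contains a rule of the form $v^1_t\leftarrow a^1_{t-1}\wedge b^0_{t-1}$, with threshold $2/3$. Inside a large network, its forecast lies w.h.p. in $[0.36,0.50]$ for $\rho=0.6$, and in $[0.69,0.86]$ for $\rho=0.9$.

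### 4.2 A Semantics-free Forecast

A missing transition can create a false negative state, but never a false positive one. True impossibility rules therefore survive, and the short ones outweigh all accidental rules. Theorem 4 uses this asymmetry to recover the right answer from the learned rules.

**Theorem 4 (Corrected forecast)** *Consider any systems, under any semantics, and an $(\alpha,\rho)$-sample satisfying (R). Let $\rho>0$ be fixed or, more generally, let $\rho^3m/(\ln m\ln n)^2\to\infty$. Suppose that $\operatorname{actual}$ is constant on the states matched by some body $B_0\subseteq x$ of bounded size. If $\hat m$ is the number of observed states, then*

$$F^*=\frac{\hat m}{\hat m+\bar w^2}$$

*satisfies $F^*-\operatorname{actual}(x)\to0$ in probability.*

Such a body exists in every case of Theorem 3. It suffices to restrict $x$ to $J$, to one unstable variable other than $v$, and to the inputs of that variable.

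## 5 Long Rules Under Label Noise

Let $g$ be a $\{0,1\}$-valued function giving the true labels. Suppose that each observed label is flipped with probability $\eta<1/2$, so that

$$p=\eta+(1-2\eta)g,\qquad q=1-p. \tag{N}$$

If $g$ depends on a fixed set of variables and $g(x)=1$, then $\theta_{\max}=1-\eta$ and $\theta_{\min}>\eta$. By Theorem 2 the decision is eventually right. For a rule with $r$ conditions, however, the margin can be as small as $(1-2\eta)d^{-r}$. Theorem 5 determines how many observations this margin requires. Here $g$ and $r$ may depend on $n$.

**Theorem 5 (Cost of noise)** *Assume (R), (N) and $m\le n^{O(1)}$. Let $B_0\subseteq x$ be a body with $r$ atoms such that $g=1$ on all states that it matches. For each fixed $0<\eta<1/2$, there are constants $C_1,C_2>0$, depending only on $d$ and $\eta$, with the following properties.*

1. *If $\ln m\ge C_1rd^r$, then $F>1/2$ w.h.p.*
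2. *If $\ln m\le C_2rd^r$ and $g=0$ on all other states, then $F<1/2$ w.h.p.*

*In contrast, if $\eta=0$ and $d^{2r}\ln m\ln n=o(m)$, then $F\to1$ in probability.*

In this range, the longest conjunction that the forecast recognizes under noise thus has $\log_d\ln m-\log_d\ln\ln m+O(1)$ conditions. Without noise, it recognizes conjunctions of length proportional to $\ln m$.

## 6 Related Work

### 6.1 Learning Dynamics

LFIT was introduced in [12]. The optimal programs, impossibility rules and forecast studied here are those of [14], whose journal version is [15]. Their correctness theorems concern the observed transitions, and prediction from unseen states is evaluated experimentally.

Akutsu, Miyano and Kuhara [1] showed that $O(\log n)$ random synchronous transitions identify a network of bounded in-degree. Our results concern a particular forecast that is given no bound on rule length. They are not lower bounds for other learners, and Theorem 4 is not meant as an optimal sample bound. Missing transitions resemble the positive and unlabeled data of Elkan and Noto [9], where a calibrated classifier is off by the recording probability. Theorem 2 shows a different distortion for $F$.

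### 6.2 Patterns in Random Data

Pure bodies are the *patterns* of the logical analysis of data [8]. Bonates, Hammer and Kogan [7] study the computation of patterns of maximum coverage, and Anthony [2] gives generalization bounds for this methodology. The closest probabilistic work that we know is by Haraguchi, Yagiura, Boros and Ibaraki [11]. They bound the amount of data needed to eliminate patterns that look good by chance under random labels. Theorem 1 gives matching upper and lower bounds for the best accidental pattern through a given state, for labels that depend on the state. Both bounds are needed to decide the comparison between $w$ and $\bar w$.

The estimate $L/\ln(1/\tau)$ is an analogue of the Erdős–Rényi law for longest runs [10]. Our proof follows the first and second moment scheme used for cliques in random graphs [6]. It uses truncated likelihood ratios, a standard device in detection problems (see [3]).

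Predictors that fit noisy labels exactly have been analyzed for local averaging [5, 4] and for minimum description length [13]. Under symmetric noise, some are consistent and others are not. Those results do not cover the comparison of extreme rule weights, and we know of no earlier form of the midrange law or of the thresholds in Theorems 3 and 5.

## 7 Conclusions

For large, sparsely and uniformly sampled systems with a local law, the weighted optimal programs decide according to the midrange of the label densities of the matching bodies. Although the programs are learned without reference to the semantics, their forecast reacts to missing transitions in a way that depends on it. In the setting of Theorem 3, the asynchronous semantics has the sharp threshold $1/(1+2\mu)$, and a different use of the same weights removes it.

These results are asymptotic. They do not contradict the experiments of [14], which use small networks and a constant fraction of all states. That dense regime, the behavior exactly at the threshold, and sampling along a single trajectory remain open.

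## A Appendix: proofs of Section 3

All asymptotic inequalities are for large $n$. We use Chernoff's bound in the following form: if $X$ is a sum of independent Bernoulli variables with mean at most $\lambda$, then $\Pr(X\ge t)\le(e\lambda/t)^t$ for $t\ge\lambda$. We also use the identity

$$t\big(\ln(1/\tau)+\varphi(\lambda/t)\big)=\lambda-t+t\ln\frac t{\tau\lambda}. \tag{1}$$

**Proof of Proposition 1 (Properties of the critical weight).**

1. Let $u=\ln d/(d-1)$. Then $u\le1\le du$ and $\varphi(u)=\varphi(du)=c_d$. The function $\varphi$ is at most $c_d$ on $[u,du]$ and larger elsewhere. This interval lies in $[1/d,d]$ and contains some $\lambda_k/t$. Locally, $\delta$ is a minimum of finitely many continuous functions.
2. We have $At\le\Phi_\tau(t)\le(A+c_d)t$. Moreover, some $t=\lambda_k$ lies in $[\ell/(dA),\ell/A]$, and for this $t$ we have $\Phi_\tau(t)=At\le\ell$.
3. This follows from the maximality of $W$ and the continuity of $\Phi_\tau$.
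4. For $t=W(\tau,\ell)$, we have $\Phi_{\tau'}(t)=\Phi_\tau(t)-t\ln(\tau'/\tau)<\ell'$. By continuity, $\Phi_{\tau'}\le\ell'$ also at some larger argument. □

**Lemma 1 (Scales)** *Under (R), $k_0$ exists, and*

$$\min(k_0,n-k_0)\ge\frac L{\ln n}\to\infty,\qquad \frac L{2d}\le\lambda_{k_0}\le L,$$
$$\tfrac12\log_dm\le k_0\le\log_dm,\qquad L\le m^{1/3}\log_dm .$$

*Proof.* Fix $j\ge1$. For $k\le j$ we have $\lambda_k>j\ln n\ge\ln\binom nk$, whereas $\lambda_{n-j}=\alpha d^j\le\ln\binom nj$. Thus $j<k_0\le n-j$ and $L\ge\ln\binom nj$. Since $j$ is arbitrary, $L/\ln n\to\infty$. Also $\binom n{k_0}\le n^{\min(k_0,n-k_0)}$.

Consecutive binomial coefficients differ by a factor of at most $n$. By the minimality of $k_0$, we get $d\lambda_{k_0}>L-\ln n\ge L/2$. In particular $\lambda_{k_0}\ge1$, so $k_0\le\log_dm$ and $L\le k_0\ln n\le m^{1/3}\log_dm$. Finally, $d^{k_0}\ge m/L\ge\sqrt m$. □

In Lemmas 2 and 4, the parameters $\tau$ and $\ell$ may depend on $n$, subject to

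$$\varepsilon\le\tau\le1-\varepsilon,\qquad L/2\le\ell\le2L \tag{2}$$

for a fixed $\varepsilon>0$. By Proposition 1(2), this gives $W(\tau,\ell)=\Theta(L)$.

**Lemma 2 (Upper bound)** *Assume (R) and (2). Let $\mathcal G$ be a family of bodies $B\subseteq x$ with $q(B)\ge1-\tau$. Suppose that, for each fixed integer $j$, it has $o(e^\ell)$ members with $k_0+j$ atoms. Then w.h.p. every pure member of $\mathcal G$ has at least $k_0-O(1)$ atoms and weight less than $W(\tau,\ell)$.*

*Proof.* Put $t=W(\tau,\ell)$, and let $j$ be a large constant.

*Short bodies.* Let $i>j$. There are at most $e^Ln^i\le e^{(i+1)L}$ bodies in $x$ with $k_0-i$ atoms. A member of $\mathcal G$ of this size is pure with probability at most

$$\exp(-\varepsilon\lambda_{k_0-i})\le\exp(-\varepsilon d^{i-1}L/2)\le e^{-(2i+1)L}.$$

Summing over $i$ shows that w.h.p. none of them is pure.

*Long bodies.* A body with $k_0+j$ atoms has weight at least $t$ with probability at most $(ed^{-j}L/t)^t\le e^{-2L}$. There are at most $e^Ln^j$ such bodies in $x$, so w.h.p. all have weight less than $t$. Adding atoms cannot increase the weight, so the same holds for longer bodies.

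*Remaining bodies.* Let $B\in\mathcal G$ have $k$ atoms, where $|k-k_0|\le j$, and put $\lambda=\lambda_k$. Let $z\ge1$. Define $\xi_s$ to be $z$, $0$ or $1$ according as $s$ is positive, negative or unobserved. If $B$ is pure and has weight at least $t$, then $\prod_{s\supseteq B}\xi_s\ge z^t$. Since $p(B)\le1-q(B)\le\tau$, Markov's inequality bounds the probability of this event by

$$z^{-t}\prod_{s\supseteq B}\big(1+\alpha(z-1)p(s)-\alpha q(s)\big)\le z^{-t}e^{\lambda(\tau z-1)}.$$

Take $t'=\max(t,\tau\lambda)$ and $z=t'/(\tau\lambda)$. Then $z^{-t}=z^{-t'}$, because $t'=t$ or $z=1$. By (1) and Proposition 1(3), the bound is at most $e^{-\Phi_\tau(t')}\le e^{-\ell}$. There are $o(e^\ell)$ such members of $\mathcal G$, which completes the proof. □

The next lemma controls the overlap of two bodies.

**Lemma 3 (Overlaps)** *Let $I,I'$ be independent uniform $y$-subsets of a set of size $N$. Put $i=|I\setminus I'|$, $K=\binom Ny$ and $\kappa=\min(y,N-y)$. Suppose that $\kappa\to\infty$, $0\le\beta=O(\ln K)$ and $\beta d^{-\kappa}\to0$. Then, for some constant $i_0$,*

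$$\mathbb E\big[\exp(\beta d^{-i})\,\mathbf 1_{i>i_0}\big]\le1+o(1).$$

*Proof.* Taking complements if necessary, we assume $y=\kappa\le N/2$. Then $K\ge(N/\kappa)^\kappa\ge2^\kappa$. Given $I$, the set $I'$ is determined by its symmetric difference with $I$, which has size $2i$. The number of sets $I'$ with $i\le\kappa/32$ is therefore at most

$$\sum_{j\le\kappa/16}\binom Nj\le(16eN/\kappa)^{\kappa/16}\le2^{6\kappa/16}K^{1/16}\le K^{1/2}.$$

Choose $i_0$ with $\beta d^{-i_0}\le\frac14\ln K$. The range $i_0<i\le\kappa/32$ then contributes at most $K^{-1/4}=o(1)$.

For $i>\kappa/32$, we have $\beta d^{-i}=O(\kappa2^{-\kappa/32}\ln N)$. If $\kappa\ge N^{1/4}$, this is $o(1)$ and we are done. Otherwise it is $o(\ln N)$, and $\Pr(i<\kappa)\le\kappa^2/N\le N^{-1/2}$. The range $\kappa/32<i<\kappa$ then contributes at most $N^{-1/2+o(1)}$. The value $i=\kappa$ contributes at most $\exp(\beta d^{-\kappa})=1+o(1)$. □

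**Lemma 4 (Lower bound)** *Assume (R) and (2). Let $S\subseteq J\subseteq\mathcal F$, possibly depending on $n$, and suppose that:*

- *(a) $|J|\ln n=o(L)$ and $d^{|J|}(\alpha+L^2/m)\to0$;*
- *(b) $p(B)\ge\tau$ for every $B\subseteq x$ with $\operatorname{var}(B)\cap J=S$;*
- *(c) $\Delta:=\ln\binom{n-|J|}{k_0-|S|}-\ell$ satisfies $\Delta/(\ln n+\sqrt L+\alpha L)\to+\infty$.*

*Then $w\ge W(\tau,\ell)$ w.h.p.*

*Proof.* Put $t=W(\tau,\ell)$. Choose $k$ attaining $\delta(t)$, and put $\lambda=\lambda_k$. By Proposition 1(1) and Lemma 1, $\lambda=\Theta(L)$ and $k=k_0+O(1)$. By (1),

$$\lambda-t+t\ln\frac t{\tau\lambda}\le\ell. \tag{3}$$

Consider the restrictions $B$ of $x$ to $S\cup I$, where $I\subseteq\mathcal F\setminus J$ has size $y=k-|S|$. Put $N=n-|J|$. There are $K=\binom Ny$ such bodies, and $\ln K=\ell+\Delta+O(\ln n)$. By (a) and Lemma 1, $|J|=o(\min(k_0,n-k_0))$, so $\min(y,N-y)\to\infty$.

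Note that $\Delta\le L$. By (c), we can choose $\sigma>0$ with $\sqrt L+\alpha L=o(\sigma)$ and $\sigma=o(\Delta)$. All estimates below are uniform over the $K$ bodies.

*Change of measure.* For each $B$, let

$$z=\frac{t+\sigma}{p(B)\lambda}.$$

This number lies between two positive constants. Define $\xi_s$ from $z$ as in Lemma 2, and let

$$e_s=\mathbb E\xi_s=1+\alpha(z-1)p(s)-\alpha q(s)=1+O(\alpha).$$

Let $X_B$ be the number of positive states matched by $B$, and put

$$Y_B=\prod_{s\supseteq B}\frac{\xi_s}{e_s},\qquad Z_B=Y_B\,\mathbf 1_{t\le X_B\le t+2\sigma}.$$

If $Z_B>0$, then $B$ is pure and has weight at least $t$. It suffices to prove that $Z=K^{-1}\sum_BZ_B$ is positive w.h.p.

*First moment.* The variable $Y_B$ is the density of a product measure under which each $s\supseteq B$ is positive with probability $\alpha p(s)z/e_s$. Under this measure, $X_B$ has mean $(1+O(\alpha))(t+\sigma)=t+\sigma+o(\sigma)$ and variance $O(L)=o(\sigma^2)$. Chebyshev's inequality gives $\mathbb EZ_B=1-o(1)$. Hence $\mathbb EZ\to1$.

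*A pointwise bound.* The body $B$ matches $\lambda/\alpha$ states, and $p(B)+q(B)\le1$. Therefore

$$\sum_{s\supseteq B}\ln e_s=\lambda\big(zp(B)-p(B)-q(B)\big)+O(\alpha L)\ge t-\lambda-O(\alpha L).$$

When $Z_B>0$, condition (b) gives

$$X_B\ln z=t\ln z+O(\sigma)\le t\ln\frac t{\tau\lambda}+O(\sigma).$$

With (3), these two estimates show that $Z_B\le e^{\ell+O(\sigma)}$ always holds.

*Second moment.* We have $\mathbb EZ^2=K^{-2}\sum_{B,B'}\mathbb E[Z_BZ_{B'}]$. Let $B,B'$ correspond to $I,I'$, and put $i=|I\setminus I'|$. In $\mathbb E[Y_BY_{B'}]$, a state matched by only one of the bodies contributes a factor $1$. A state matched by both contributes $1+O(\alpha)$, and there are $d^{n-k-i}$ such states. Thus, for some $\beta=O(\lambda)$,

$$\mathbb E[Z_BZ_{B'}]\le\mathbb E[Y_BY_{B'}]\le\exp(\beta d^{-i}).$$

We have $\beta=O(\ln K)$. By (a), both

$$\lambda d^{-y}=d^{|S|}\lambda^2/m\qquad\text{and}\qquad\lambda d^{-(N-y)}=\alpha d^{|J|-|S|}$$

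tend to zero. Lemma 3 therefore applies, and the pairs with $i>i_0$ contribute at most $1+o(1)$ to $\mathbb EZ^2$.

The pairs with $i\le i_0$ form a fraction at most $n^{O(1)}/K$ of all pairs. For them we use the pointwise bound and $\mathbb EZ_{B'}\le1$. Their contribution is at most

$$n^{O(1)}K^{-1}e^{\ell+O(\sigma)}=\exp\big(-\Delta+O(\sigma+\ln n)\big)=o(1).$$

By the Cauchy–Schwarz inequality, $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\to1$. □

To check condition (c), we use the following inequality, valid under (a):

$$\ln\binom{n-|J|}{k_0-|S|}\ge L-|J|\ln n. \tag{4}$$

Indeed, prescribing whether one more element belongs to a subset of given size divides the number of such subsets by at most $n$, as long as that number remains positive.

**Proof of Theorem 1 (Weight of the best rule).** Choose $\tau'$ strictly between $\tau$ and $\theta_{\max}$, and let $\zeta>0$ be a small constant.

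1. Choose $S$ with $\theta_S=\theta_{\max}$. Lemma 4 applies to $(\tau',(1-\zeta)L)$: condition (b) follows from the local law, and (a) and (c) follow from Lemma 1 and (4), since $J$ is fixed. Hence $w\ge W(\tau',(1-\zeta)L)$ w.h.p. For small $\zeta$ we have $W(\tau,L)\ln(\tau'/\tau)>\zeta L$. By Proposition 1(4), $W(\tau,L)<W(\tau',(1-\zeta)L)$.
2. Every $B\subseteq x$ has $q(B)\ge1-\tau'$, and there are at most $e^Ln^{|j|}=o(e^{(1+\zeta)L})$ such bodies with $k_0+j$ atoms. Lemma 2 gives the bound on the length, and $w<W(\tau',(1+\zeta)L)$ w.h.p. For small $\zeta$,
$$W(\tau',(1+\zeta)L)\ln(\tau/\tau')\ge W(\tau',L)\ln(\tau/\tau')>\zeta L.$$
By Proposition 1(4), $W(\tau',(1+\zeta)L)<W(\tau,L)$.

Exchanging the labels replaces $\theta$ by $1-\theta$, which gives the statement for $\bar w$. □

**Proof of Theorem 2 (Midrange law).**

1. If $\theta_{\max}+\theta_{\min}>1$, choose $\tau$ with $1-\theta_{\min}<\tau<\theta_{\max}$. Theorem 1 gives $\bar w<W(\tau,L)\le w$ w.h.p. The other case is symmetric.
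2. Apply Theorem 1 with $\tau$ close to $\theta_{\max}$ on either side, and use Proposition 1(2). For every $\zeta>0$, w.h.p. $L/w\in[A-\zeta,A+c_d+\zeta]$. Likewise, $L/\bar w\in[\bar A-\zeta,\bar A+c_d+\zeta]$. The claim follows from
$$F=\frac{L/\bar w}{L/\bar w+L/w}.$$
3. If $\theta(x)=1$, then $\theta_{\max}=1$ and $\theta_{\min}\ge d^{-|J|}$. By Theorem 1 and Proposition 1(2), w.h.p. $\bar w=O(L)$. For each fixed $\tau<1$, w.h.p. $w\ge L/(d\ln(1/\tau))$. Letting $\tau$ approach $1$ gives $F\to1$. The case $\theta(x)=0$ is symmetric. □

## B Appendix: proofs of Section 4

An $(\alpha,\rho)$-sample is an instance of Definition 2. Here $p(s)$ and $q(s)$ are the probabilities that $s$ is positive and negative, given that it is selected.

**Proof of Theorem 3 (Dependence on the semantics).** For $u\in U(x)$, let $J_u$ consist of $u$ and the inputs of $f_u$. These sets have size at most a constant $D$, and each meets boundedly many others. We can therefore choose $M\to\infty$ of them that are pairwise disjoint.

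Let $B\subseteq x$, and let $s$ be uniform among the states matched by $B$. The state $s$ agrees with $x$ on each chosen $J_u$ with probability at least $2^{-D}$, independently, and then $u\in U(s)$. Thus $|U(s)|$ stochastically dominates a binomial variable with parameters $M$ and $2^{-D}$. This has the following consequence.

$(*)$ A fixed bounded function of $|U(s)|$ that vanishes at infinity has average $o(1)$ over $s\supseteq B$, uniformly in $B\subseteq x$.

*Synchronous semantics.* Each state has one successor. It is observed with probability $\alpha\rho$, and then has its true label. After replacing $\alpha$ by $\alpha\rho$, which preserves (R), the local law is $\theta=\operatorname{actual}$. Theorem 2(3) applies.

*General semantics.* Here $\operatorname{actual}(s)=1$ exactly when $s_v=c$ or $f_v(s)=c$, which depends only on $J$. The state $s$ has $2^{|U(s)|}$ successors. If one of them contains $v^c$, then at least half do. A selected state is therefore observed with its true label, except with probability at most $(1-\rho)^{2^{|U(s)|-1}}$. By $(*)$, the local law is again $\theta=\operatorname{actual}$, and Theorem 2(3) applies.

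*Asynchronous semantics.* Let $s$ be selected, with $U(s)\ne\emptyset$. At least $|U(s)|-1$ of its transitions leave $v$ unchanged. One of them is recorded, except with probability at most $(1-\rho)^{|U(s)|-1}$. When this happens, $s$ is observed. It is then positive if $s_v=c$. If $s_v\ne c$, it is positive exactly when the transition flipping $v$ exists and is recorded. By $(*)$, the local law is

$$\theta(s)=\begin{cases}1&\text{if }s_v=c,\\ \rho&\text{if }s_v\ne c=f_v(s),\\ 0&\text{otherwise.}\end{cases}$$

Since $|U(x)|\ge2$, we have $\theta(x)=\operatorname{actual}(x)$ in the first and third cases, and Theorem 2(3) applies.

Suppose finally that $x_v\ne c=f_v(x)$. For $S\subseteq J\setminus\{v\}$,

$$\theta_{S\cup\{v\}}=\rho\mu_S\ \le\ \theta_S=\frac{1+\rho\mu_S}2 .$$

The largest $\mu_S$ is $1$, attained at $S=J\setminus\{v\}$, and the smallest is $\mu>0$. Hence $\theta_{\max}=(1+\rho)/2<1$ and $\theta_{\min}=\rho\mu>0$. Moreover,

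$$\theta_{\max}+\theta_{\min}-1=\frac{\rho(1+2\mu)-1}{2}.$$

Parts 1 and 2 of Theorem 2 complete the proof. □

The next lemma is less precise than Lemma 2, but allows densities that tend to zero.

**Lemma 5 (Coarse bound)** *Assume (R), and put $\Lambda=\log_dm\cdot\ln n$. If $p(B)\ge\gamma>0$ for all $B\subseteq x$, where $\gamma$ may depend on $n$, then $\bar w\le16d\Lambda/\gamma$ w.h.p.*

*Proof.* If $\gamma m<2\Lambda$, it suffices to note that w.h.p. at most $2m$ states are observed. Otherwise, let $k\ge0$ be the largest integer with $\gamma\lambda_k\ge2\Lambda$. Then $k\le\log_dm$, so $x$ contains at most $e^\Lambda$ bodies with $k$ atoms.

Each of them matches no positive state with probability at most $e^{-2\Lambda}$. Each has weight at least $8\lambda_k$ with probability at most $(e/8)^{8\lambda_k}\le e^{-2\Lambda}$. W.h.p. none of these events occurs. A body in $x$ that matches no positive state then has more than $k$ atoms, and so has weight less than $8\lambda_k<16d\Lambda/\gamma$. □

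**Proof of Theorem 4 (Corrected forecast).** For fixed $\rho$, the condition $\rho^3m/\Lambda^2\to\infty$ follows from (R). Let $r=|B_0|$. Each state is observed with probability between $\alpha\rho$ and $\alpha$, so w.h.p. $\rho m/2\le\hat m\le2m$.

Suppose that $\operatorname{actual}(x)=1$. For every $B\subseteq x$, a fraction at least $d^{-r}$ of the states matched by $B$ are also matched by $B_0$. Thus $p(B)\ge\rho d^{-r}$. By Lemma 5, w.h.p. $\bar w^2/\hat m=O(\Lambda^2/(\rho^3m))=o(1)$.

Suppose that $\operatorname{actual}(x)=0$. Then $B_0$ matches no positive state, and w.h.p. it has weight at least $\rho md^{-r}/2$. Hence $\bar w^2/\hat m\ge\rho^2md^{-2r}/8\to\infty$. □

## C Appendix: proofs of Section 5

**Proof of Theorem 5 (Cost of noise).** Since $m\le n^{O(1)}$, Lemma 1 gives $k_0=O(\ln n)$. From $(n/k_0)^{k_0}\le\binom n{k_0}\le n^{k_0}$ we obtain

$$L=\Theta(\ln m\ln n),$$

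with constants depending only on $d$. Also $\sqrt L=O(\ln n)$ and $\alpha L\to0$.

In both parts, we will replace $B_0$ by a body whose size $r$ satisfies $r\to\infty$ and $d^r\le\ln m$. For $J=\operatorname{var}(B_0)$, condition (a) of Lemma 4 then follows from Lemma 1 and $\alpha\le n^{O(1)}d^{-n}$. Put $E=r\ln n$, so that $E=o(L)$. Condition (c) holds whenever $\Delta\ge E/5$.

*Part 1.* Enlarge $B_0$ inside $x$ until $r$ is the largest integer with $C_1rd^r\le\ln m$. We still have $g=1$ on the states that $B_0$ matches. Lemma 4 with $S=J$, together with (4), gives w.h.p.

$$w\ge W(1-\eta,\,L-2E).$$

Every $B\subseteq x$ satisfies $p(B)\ge1-\tau$, where $\tau=1-\eta-(1-2\eta)d^{-r}$. Lemma 2 with the labels exchanged gives w.h.p.

$$\bar w<W(\tau,\,L+E).$$

By Proposition 1(4), it remains to check that

$$W(\tau,L+E)\ln\frac{1-\eta}\tau>3r\ln n .$$

The left side is at least $c\,d^{-r}\ln m\ln n\ge c\,C_1r\ln n$, for a constant $c>0$ depending only on $d$ and $\eta$. The inequality holds when $C_1$ is large enough.

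*Part 2.* Shrink $B_0$ until $r$ is the least integer with $C_2rd^r\ge\ln m$. We still have $g=0$ on the states that $B_0$ does not match, and we use nothing else about $g$.

Put $\tau=1-\eta-d^{-r}$. Every body that avoids $J$ has $q(B)\ge\tau$. Since $rk_0=o(n)$, we have $\ln\binom{n-r}{k_0}=L-o(1)$. Lemma 4, with $S=\emptyset$ and the labels exchanged, gives w.h.p.

$$\bar w\ge W_0:=W(\tau,\,L-E/4).$$

To bound $w$, we split the bodies contained in $x$ into two families.

The bodies that contain $B_0$ have $q(B)\ge\eta$. For $k=k_0+O(1)$, the number of them with $k$ atoms is

$$\binom{n-r}{k-r}\le\binom nk(k/n)^r=e^{L-(1-o(1))E}.$$

By Lemma 2, w.h.p. the pure ones have weight less than $W_1:=W(1-\eta,L-E/2)$.

The other bodies have $p(B)\le\eta+(1-2\eta)/d\le1/2$, so $q(B)\ge1/2$. By Lemma 2, w.h.p. the pure ones have weight less than $W_2:=W(1/2,L+E)$.

For a constant $c'$ depending only on $d$ and $\eta$,

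$$W_1\ln\frac{1-\eta}\tau\le c'd^{-r}\ln m\ln n\le c'C_2E .$$

When $c'C_2<1/4$, Proposition 1(4) gives $W_1<W_0$. Since $2\tau\to2(1-\eta)>1$, we also have $W_2\ln(2\tau)=\Omega(L)$, which exceeds $5E/4$. Proposition 1(4) gives $W_2<W_0$. Hence $w<\bar w$ w.h.p.

*The case $\eta=0$.* Here we keep the original body $B_0$. It is pure and $md^{-r}\to\infty$, so $w\ge md^{-r}/2$ w.h.p. Every $B\subseteq x$ has $p(B)\ge d^{-r}$, so Lemma 5 gives $\bar w=O(d^r\ln m\ln n)$ w.h.p. Under the stated condition, $\bar w/w\to0$ in probability. □
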